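# Fitting well-conditioned mixtures of Gaussian copulas to mixed data in time polynomial in the dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mixture model of Gaussian copulas clusters continuous, count and ordinal variables together, but its likelihood is hard to maximize. We show that, at any fixed accuracy, it can be fitted in time polynomial in the number $d$ of variables when it is regular. Regular means that the class proportions are bounded below, the Gaussian, Poisson or multinomial margins have parameters in fixed compact sets, and the correlation matrices have eigenvalues bounded away from zero and infinity. The classes need not be separated or identifiable. If the data distribution is within total variation $\eta$ of a regular mixture with $g$ classes, our algorithm returns such a mixture within $11\sqrt\eta+\varepsilon$. It runs in time $(d/\varepsilon)^{C\log(1/\varepsilon)}\exp(\varepsilon^{-C})$, where $C$ depends only on the regularity constants. If the model is correct and has a fixed identifiability margin, and if the sample size $n$ exceeds a polynomial in $d$, we also obtain in polynomial time a parameter error and an excess classification error of order $d/\sqrt n$.

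**Keywords.** Clustering, Computational complexity, Gaussian copula, Mixed data, Mixture models, Multivariate probit.

MSC 62H30, 62H05, 68Q32.

## 1 Introduction

Many data sets combine measurements, counts and ordered responses. To cluster them, Marbac, Biernacki and Vandewalle [MBV14] give each class its own Gaussian, Poisson or multinomial margins, and join these margins by a Gaussian copula. Their model extends that of Everitt [Eve88] and is easy to interpret, but it is hard to fit. Each likelihood term is a Gaussian integral over a box, and the log-likelihood is not concave. The authors therefore replace maximum likelihood by a Markov chain, for which they give no running time bound. One may ask whether any algorithm can fit the model when the variables are numerous. Guarantees are available for three neighbouring problems.

The first concerns the *locally independent model*. For a fixed number of classes, it can be learned in polynomial time [FOS08]. The method uses the factorization of moments within each class, which intra-class dependence removes.

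The second concerns the *Gaussian mixture model*, which can also be learned in polynomial time for a fixed number of classes [MV10, BS10]. These methods use the fact that linear projections of the data are again Gaussian mixtures, and this fails once a variable is discretized. Recent algorithms for well-conditioned Gaussian mixtures first locate the components crudely and then fit polynomial corrections [CKS24, PSD26]. They also observe the Gaussian vector itself, and they return a distribution outside the original model.

The third concerns *a single discretized Gaussian*. Its correlations can be read from two-way tables [Ols79], and its mean can be learned from general convex coarsenings when the covariance is known [FKKT21]. In a mixture, however, each table is an average over unknown classes.

The aim of this paper is to fit the mixture itself. Under the regularity conditions of Section 2.1, and at any fixed accuracy, we return $g$ proportions, $g$ sets of margins and $g$ correlation matrices in time polynomial in $d$. We know of no earlier guarantee of this kind, even for two classes of binary variables, that is, for a mixture of two multivariate probit models.

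The proof rests on two bounds that do not depend on $d$. First, the law of a class is holomorphic in its parameters on a complex neighbourhood of fixed radius. Second, the expectation of any bounded test has derivative tensors of bounded Hilbert–Schmidt norm. The first bound lets a convex program estimate the density. The second shows that a test which rejects a candidate mixture also supplies a short list of directions, one of which leads towards the true parameters.

Several ideas come from earlier work. Crude localization followed by a positive semidefinite fit is the plan of [PSD26] for fully observed Gaussian mixtures, and the recentring of second moments appears in [CKS24]. The localization uses list-decodable mean estimation [CSV17, DKK20]. Continuation by a change of variable is familiar from Barvinok's method [Bar16]. The robustness of maximum likelihood on convex models is studied in [BB18]. Low-degree Hermite coefficients are used to find relevant directions in [DKKTZ21].

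The paper is organized as follows. Section 2 defines the model, states the main theorem and gives the two bounds. Section 3 describes the inference. Section 4 applies it to clustering, and Section 5 concludes. The proofs are in the appendices.

## 2 Mixture model of Gaussian copulas

### 2.1 Regular mixtures

**Data.** An observation is $x=(x^1,\dots,x^d)$ with $d\ge2$. Each variable is continuous, a count, or ordinal (binary included). Densities are taken with respect to the product of the Lebesgue and counting measures.

**Definition 2.1** (Regular component). Fix $\kappa\ge2$. Variable $j$ has cdf $P(\cdot;\beta_j)$, where $\beta_j$ belongs to the following set $B_j$.

- A *continuous* variable is Gaussian, with $\beta_j=(\mu,\sigma)$, $|\mu|\le\kappa$ and $1/\kappa\le\sigma\le\kappa$.
- A *count* is Poisson, with mean $\beta_j\in[1/\kappa,\kappa]$.
- An *ordinal* variable has modalities $1,\dots,m_j$, each of probability at least $1/\kappa$. The vector $\beta_j$ lists the first $m_j-1$ probabilities.

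Let $\Gamma$ be a correlation matrix with eigenvalues in $[1/\kappa,\kappa]$, and put $T_{\beta_j}(y)=P^{-1}(\Phi(y);\beta_j)$. For $\theta=(\beta_1,\dots,\beta_d,\Gamma)$, the component $P_\theta$, with density $f_\theta$, is the law of
$$X=T_\beta(Y)=\big(T_{\beta_j}(Y^j)\big)_{j\le d},\qquad Y\sim\mathcal N_d(0,\Gamma).$$
In the coordinates $\beta_j$ and $\Gamma_{ij}$ ($i<j$), these parameters form a compact convex set $\Theta\subset\mathbb R^D$, with $D\le\kappa d+d^2$.

**Definition 2.2** (Regular mixture). For $0<\alpha\le1/g$, the set $\mathcal M=\mathcal M(g,\kappa,\alpha)$ consists of the parameters $\xi=(\pi,\theta_1,\dots,\theta_g)$ with $\theta_k\in\Theta$, $\pi_k\ge\alpha$ and $\sum_k\pi_k=1$. The mixture $P_\xi$ has density $f_\xi=\sum_k\pi_kf_{\theta_k}$.

**Remark 2.3** (Notations). The Euclidean norm is $|\cdot|$, and $\mathrm{TV}$ is half the total variation norm. The letters $C,c,K,\rho$ denote positive constants which depend only on $\kappa$ and $\alpha$, and $C,c$ may change from line to line. Arithmetic operations, elementary functions, $\Phi$, $\Phi^{-1}$ and Gaussian draws have unit cost. Projections onto convex sets and spectral decompositions are treated as exact, since polynomial time gives them to a higher precision than we need.

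### 2.2 Main result

**Theorem 2.4** (Fitting the mixture). *Let $P$ be any distribution on the sample space, let $\eta=\min_{\xi\in\mathcal M}\mathrm{TV}(P,P_\xi)$, and let $0<\varepsilon\le1/3$. There is a randomized algorithm which, given $g,\kappa,\alpha,\varepsilon$ and $(d/\varepsilon)^{C\log(1/\varepsilon)}$ independent observations from $P$, runs in time*
$$(d/\varepsilon)^{C\log(1/\varepsilon)}\exp(\varepsilon^{-C})$$
*and returns $\hat\xi\in\mathcal M$ such that, with probability at least $0.9$,*
$$\mathrm{TV}(P,P_{\hat\xi})\le11\sqrt\eta+\varepsilon .$$
*The same statement holds when $\mathcal M$ is replaced by its homoscedastic submodel $\Gamma_1=\dots=\Gamma_g$.*

**Remarks**

- *Small classes.* A mixture of $g$ regular components with arbitrary proportions is within $g\alpha$ of $\mathcal M$. Taking $\alpha=\varepsilon^2/g$ fits it within $12\varepsilon$. The time is still polynomial in $d$, with an exponent depending on $g,\kappa,\varepsilon$.
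- *Identifiability.* The theorem concerns the distribution because the parameters may not be identified. Take a standard Gaussian variable and a balanced binary one, and two classes of equal weight with latent correlations $\pm\varrho$. Since $\Phi(t)+\Phi(-t)=1$, the two variables are independent in the mixture for every $\varrho$. Thus Proposition A.2 of [MBV14] needs a further condition. We return to the parameters in Section 4.

### 2.3 Latent structure of the components

The thresholds that define a discrete variable differ between classes. We first move them to a common position.

**Property 2.5** (Transport of the margins). *Fix a reference $\beta^0\in B_j$. There is a function $\tau(y;\beta)$, continuous and piecewise affine in $y\in\mathbb R$ and holomorphic in $\beta$ on the complex $\rho$-neighbourhood of $B_j$, such that $\tau(y;\beta^0)=y$ and*
$$|\tau|\le C(1+|y|),\qquad|\tau'|\le C,\qquad\operatorname{Re}\tau'\ge c,\tag{1}$$
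*where $\tau'=\partial_y\tau$. For real $\beta$, it is real and $T_\beta(\tau(y;\beta))=T_{\beta^0}(y)$.*

Put $s^2=1/(2\kappa)$ and $\Sigma=\Gamma-s^2I$. Then $Y$ is the sum of $W\sim\mathcal N_d(0,\Sigma)$ and an independent $\mathcal N_d(0,s^2I)$ noise. Given reference margins $\beta^0$, define
$$q_j(y\mid w;\beta_j)=\frac{\tau_j'(y;\beta_j)}{s}\,\phi\Big(\frac{\tau_j(y;\beta_j)-w}{s}\Big),\qquad p_\theta(w,y)=\phi_d(w;\Sigma)\prod_jq_j(y^j\mid w^j;\beta_j).\tag{2}$$
For real $\theta$, this is the joint density of $W$ and $\tau^{-1}(Y)$. Hence every $P_\theta$ is the image of $p_\theta$ under the *same* map $(w,y)\mapsto T_{\beta^0}(y)$.

**Property 2.6** (Dimension-free analyticity). *For any reference, any $\theta\in\Theta$ and any complex $\zeta$ with $|\zeta|\le\rho$,*
$$\int\big|p_{\theta+\zeta}/p_\theta\big|^4\,p_\theta\le C.\tag{3}$$
*The maps $\theta\mapsto p_\theta\in L^1$ and $\theta\mapsto\psi_\theta=\sqrt{p_\theta}\in L^2$ are holomorphic and bounded by $C$ on the complex $\rho$-neighbourhood of $\Theta$.*

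The ratio $f_{\theta+\zeta}/f_\theta$ is a conditional expectation of $p_{\theta+\zeta}/p_\theta$, so it satisfies (3) too. By Cauchy's estimate, the score of $P_\theta$ in any unit direction has $L^4(P_\theta)$ norm at most $C$.

**Property 2.7** (Derivatives of a bounded test). *Let $|h|\le1$ and $F_h(\theta)=\mathbb E_\theta h(X)$. For $\theta\in\Theta$ and $n\ge1$,*
$$\|\nabla^nF_h(\theta)\|_{\mathrm{HS}}\le C^nn!,$$
*where the Hilbert–Schmidt norm is the Euclidean norm of the array of all $D^n$ derivatives.*

The classes will only be located up to a distance much larger than $\rho$. The next lemma covers that distance.

**Lemma 2.8** (Continuation). *Let $\Omega$ be the complex $c$-neighbourhood of $[0,1]$, with $c\le1$, and let $\delta\le1/3$. There are $r\le C\log(1/\delta)$ and real numbers $b_0=1,b_1,\dots,b_r$ with $|b_n|\le\delta^{-C}$ such that every holomorphic map $F$ from $\Omega$ to a Banach space satisfies*
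$$\Big\|F(1)-\sum_{n\le r}b_n\frac{F^{(n)}(0)}{n!}\Big\|\le\delta\sup_\Omega\|F\|.$$

Finally, let $\mathcal X_R$, for $R\ge2$, be the set of observations whose continuous and count coordinates are at most $R$ in absolute value. These margins have exponential tails, so $P_\theta(\mathcal X_R^c)\le\delta$ on $\Theta$ when $R=C\log(d/\delta)$.

**Property 2.9** (Monte Carlo evaluation). *Take $\theta\in\Theta$ as reference, $x\in\mathcal X_R$, $r\ge1$ and $\delta\le1/3$. Let $u$ be a product of at most two Taylor coefficients, of order at most $r$ in $\zeta$, of $p_{\theta+\zeta}/p_\theta$ or $\psi_{\theta+\zeta}/\psi_\theta$. In time $\delta^{-C}(dRr\log(1/\delta))^{Cr}$, one can compute $f_\theta(x)$ within a factor $1\pm\delta$ and $\mathbb E_\theta[u\mid X=x]$ within $\delta$. With as many calls to a possibly randomized test $|h|\le1$, one can compute $\mathbb E_\theta[u\,h(X)]$ within $\delta$. Failure probability $\delta'$ costs a further factor $\log(1/\delta')$.*

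## 3 Inference

**Aim.** We construct the algorithm of Theorem 2.4 in three steps. We assume $\eta<1/2$, since otherwise the bound is trivial. A quantity is called *moderate* if it is at most $(d/\varepsilon)^{C\log(1/\varepsilon)}$. We put $\delta=c\varepsilon^2$ with $c$ small.

### 3.1 Localization of the classes

To each variable we attach the indicators $1\{x^j\le\ell\}$. We take $\ell\in\{0,1\}$ for a continuous variable, $\ell=0$ for a count, and $1\le\ell<m_j$ for an ordinal variable. Let $V$ be the vector of all these indicators, and let $U^j$ be the first indicator of variable $j$. Given margins $\beta^0$, let $e_j^0$ be the corresponding mean of $U^j$, and put
$$Z=\big((U^i-e_i^0)(U^j-e_j^0)\big)_{i<j}.$$

**Lemma 3.1** (Moments). *Let $\theta=(\beta,\Gamma)\in\Theta$ and $b=|\beta-\beta^0|$.*

*(a) $\operatorname{Cov}_\theta V\preceq CI$. For each variable, the means of its indicators are a bi-Lipschitz function of $\beta_j\in B_j$.*

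*(b) $\operatorname{Cov}_\theta Z\preceq C(1+b^2)I$, and $|\mathbb E_\theta Z-\mathbb E_{(\beta^0,\Gamma)}Z|\le C(b+b^2)$.*

*(c) $\mathbb E_{(\beta^0,\Gamma)}Z_{ij}=G_{ij}(\Gamma_{ij})$, where $G_{ij}$ depends only on $\beta^0$ and has derivative in $[c,C]$ on $[-1+1/\kappa,1-1/\kappa]$.*

We use the following result, called *list decoding* [DKK20, Section 3.1]. Suppose that a fraction $a<1/2$ of a finite set of vectors has empirical covariance at most $\sigma^2I$. Given $a$ and $\sigma$, a polynomial-time algorithm returns $O(a^{-2})$ vectors, one of which is within $O(\sigma a^{-1/2}\log(1/a))$ of the mean of that subset.

**Algorithm 3.2** (Localization).

1. List-decode $V$ on a sample of size $d^C$. For each output, choose the margins $\beta^0$ whose indicator means are closest to it.
2. For each $\beta^0$, list-decode $Z$ on a new sample. For each output $\hat z$, choose $\Gamma^0_{ij}\in[-1+1/\kappa,1-1/\kappa]$ so that $G_{ij}(\Gamma_{ij}^0)$ is closest to $\hat z_{ij}$.
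3. Project each $(\beta^0,\Gamma^0)$ onto $\Theta$. The results are the *pilot points* $\theta^{(l)}$.

**Proposition 3.3.** *The algorithm takes time $d^C$ and returns at most $C$ pilot points. With probability at least $0.99$, there is $\xi^\circ\in\mathcal M$ such that $\eta^\circ=\mathrm{TV}(P,P_{\xi^\circ})\le3\eta$ and each $\theta_k^\circ$ is within $K$ of a pilot point. In the homoscedastic case, $\xi^\circ$ is homoscedastic.*

We write $f^\circ$ for $f_{\xi^\circ}$.

### 3.2 Convex estimation of the density

Take the pilot $\theta^{(l)}$ as reference. Let $u_l$ be the vector of Taylor coefficients of $\psi_{\theta^{(l)}+\zeta}/\psi_{\theta^{(l)}}$ of order at most $r=C\log(1/\delta)$. With $\lambda=\delta^C$, define
$$A_l(x)=f_{\theta^{(l)}}(x)\Big(\mathbb E_{\theta^{(l)}}[u_lu_l^\top\mid X=x]+\lambda I\Big).\tag{4}$$
Let $A(x)$ be the block diagonal matrix with these blocks. Its size $N$ is moderate.

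**Algorithm 3.4** (Density fit).

1. Estimate $\int A$ by simulation. Multiply $A$ on both sides by the inverse square root of this estimate, so that $(1-\delta)I\preceq\int A\preceq(1+\delta)I$.
2. Put $f_M(x)=\operatorname{tr}(MA(x))$ for $M$ in $\mathcal K=\{M\succeq(\delta/N)I,\ \operatorname{tr}M=1\}$. Put $E=\mathcal X_R$ with $R=C\log(d/\delta)$.
3. On a new sample of moderate size, maximize the concave function $\sum_{x_i\in E}\log f_M(x_i)$ over $\mathcal K$. Return $\hat f=1_Ef_{\hat M}$.

**Proposition 3.5.** *The algorithm takes moderate time, and $\hat f$ can be evaluated within a factor $1\pm\delta$ in moderate time. On the event of Proposition 3.3, with probability at least $0.99$,*
$$\|\hat f-f^\circ\|_1\le\tfrac52\sqrt{\eta^\circ}+\varepsilon .$$

Thus the density alone is estimated in quasi-polynomial time, without the factor $\exp(\varepsilon^{-C})$. The function $\hat f$ has no classes, however. The last step provides them.

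### 3.3 Search for the class parameters

A *node* is a parameter $\xi=(\pi,\vartheta_1,\dots,\vartheta_g)\in\mathcal M$. Its *test* evaluates $f_\xi(x)$ and $\hat f(x)$ within factors $1\pm\delta$, with failure probability at most $\delta$, and returns the sign of their difference. Outside $E$ it returns $1$. Let $h(x)$ be the expected output. Put $\chi=\varepsilon^{C_1}$, where the constant $C_1$ is fixed in Appendix B.4.

**Algorithm 3.6** (Tree search).

1. The roots combine each $g$-tuple of pilot points with each vector of a $\delta$-net, in $\ell^1$, of the admissible proportions.
2. At a node, for each class $k$ and each $1\le n\le C\log(1/\varepsilon)$, arrange $\nabla^nF_h(\vartheta_k)/n!$ as a $D\times D^{n-1}$ matrix. Estimate it within $\chi^2$ in Frobenius norm.
3. For each left singular vector $v$ with singular value at least $\chi^2$, create two children by replacing $\vartheta_k$ with $\vartheta_k\pm\chi^2v/4$.
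4. Project the tuple $(\vartheta_1,\dots,\vartheta_g)$ of every root and child onto the model. Stop at depth $\lceil\chi^{-6}\rceil+1$.
5. At each node, estimate the overlap $\mathbb E_\xi\min(1,\hat f/f_\xi)$ within $\varepsilon/4$ by simulation. Return the node with the largest estimate.

**Proposition 3.7.** *The algorithm takes a moderate time multiplied by $\exp(\varepsilon^{-C})$. On the events of Propositions 3.3 and 3.5, with probability at least $0.99$, its output satisfies*
$$\|f_{\hat\xi}-f^\circ\|_1\le4\|\hat f-f^\circ\|_1+2\varepsilon .$$

Together, the three propositions give
$$\mathrm{TV}(P,P_{\hat\xi})\le\eta^\circ+5\sqrt{\eta^\circ}+3\varepsilon\le6\sqrt{3\eta}+3\varepsilon .$$
Replacing $\varepsilon$ by $\varepsilon/3$ proves Theorem 2.4.

## 4 Application to clustering

The example of Section 2.2 shows that recovering the classes requires an identifiability condition. Let $\operatorname{dist}(\xi,\xi')$ be the Euclidean distance, minimized over the labelings of the classes.

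**Definition 4.1** (Identifiability margin). A parameter $\xi^*\in\mathcal M$ has margin $\iota\in(0,1/3]$ if
$$\mathrm{TV}(P_\xi,P_{\xi^*})\ge\iota\min\big(1,\operatorname{dist}(\xi,\xi^*)\big)\quad\text{for all }\xi\in\mathcal M(g,2\kappa,\alpha/2).$$

**Theorem 4.2** (Parameters and partition). *Suppose that $n\ge(d/\iota)^{C\log(1/\iota)}$ observations are drawn independently from $P_{\xi^*}$, where $\xi^*\in\mathcal M$ has a known margin $\iota$. In time $n^C\exp(\iota^{-C})$, one can compute $\hat\xi\in\mathcal M$ such that, with probability at least $0.8$,*
$$\operatorname{dist}(\hat\xi,\xi^*)\le C\iota^{-2}d/\sqrt n .$$
*After relabeling, the error rate of the maximum a posteriori rule of $\hat\xi$ then exceeds the Bayes error rate by at most $C\iota^{-2}d/\sqrt n$.*

This is the parametric order for a model with about $gd^2/2$ parameters. The estimator uses Theorem 2.4 once, at an accuracy depending only on $\iota,\kappa,\alpha$, and then applies a scoring iteration. The next result shows that the margin need not decrease with $d$.

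**Proposition 4.3** (A sufficient condition). *There are $\Lambda$ and $\iota_0>0$, depending only on $\kappa$ and $\alpha$, such that every $\xi^*\in\mathcal M$ with $|\theta_k^*-\theta_l^*|\ge\Lambda$ for all $k\ne l$ has margin $\iota_0$.*

The distance $\Lambda$ may come from the correlations alone, and it may be spread thinly over all the variables.

## 5 Conclusion and future extensions

Regular mixtures of Gaussian copulas can be fitted, at any fixed accuracy, in time polynomial in the number of variables. This holds with overlapping classes and, up to the term $11\sqrt\eta$, under misspecification. When the model is correct and has a fixed identifiability margin, the parameters and the partition are recovered at the parametric rate.

The constants are large, and we do not claim that the algorithm is practical. Nor do we analyse the sampler of [MBV14]. Three questions remain. The exponent of $d$ in Theorem 2.4 grows with $\log(1/\varepsilon)$, and we do not know whether this is necessary. The upper bound on the eigenvalues excludes a strong factor shared by all the variables. Finally, it may be possible to replace $\sqrt\eta$ by a multiple of $\eta$.

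## A Proofs for the latent structure

The radius $\rho$ is decreased finitely many times below.

### A.1 Proof of Property 2.5

For a Gaussian margin, take $\tau=(\mu^0+\sigma^0y-\mu)/\sigma$. For a discrete margin, let $t_\ell(\beta)=\Phi^{-1}(P(\ell;\beta))$ be the finite thresholds. Let $\tau$ interpolate linearly the points $(t_\ell(\beta^0),t_\ell(\beta))$, with slope one beyond any extreme threshold.

Each threshold is real analytic near the compact set $B_j$, and consecutive thresholds are distinct. So the bounds (1) hold on any fixed finite number of pieces when $\rho$ is small. This settles the ordinal case.

For a Poisson margin we also need uniformity in large $\ell$. Fix a bounded complex neighbourhood of $B_j$ with closure in $\operatorname{Re}\beta>0$. Uniformly on it,
$$v_\ell:=-\log\big(1-P(\ell-1;\beta)\big)=\log\ell!-\ell\log\beta+\beta+O(1/\ell).$$
Hence $v_\ell$ is holomorphic for large $\ell$, with $v_\ell\sim\ell\log\ell$ and $v_{\ell+1}-v_\ell\sim\log\ell$.

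For large $t$ with $|\arg t|\le\pi/5$, the usual expansion of the Gaussian tail gives $-\log(1-\Phi(t))=t^2/2+O(\log|t|)$. Apply Rouché's theorem in the variable $t^2/2$. It shows that this function has a holomorphic inverse $H(v)\sim\sqrt{2v}$ for large $v$ with $|\arg v|\le\pi/8$. By Cauchy's estimate, $H'(v)\sim1/\sqrt{2v}$ in a smaller sector. Therefore $t_{\ell-1}=H(v_\ell)$ is holomorphic, and uniformly in $\beta$,
$$t_\ell(\beta)-t_{\ell-1}(\beta)\sim\sqrt{\log\ell/(2\ell)} .$$
The slopes of $\tau$ thus tend uniformly to one. This gives the bounds on $\tau'$, and the bound on $\tau$ follows by integration. ∎

### A.2 Proof of Property 2.6

Put $\gamma=1/(32\kappa)$. Since $\Sigma\preceq\kappa I$, every $S\subset\{1,\dots,d\}$ satisfies
$$\mathbb E\exp(8\gamma|W^S|^2)\le2^{|S|}.\tag{5}$$

*One variable.* Let $\beta\in B_j$ and let $y$ have density $q(\cdot\mid w;\beta)$. Then $u=\tau(y;\beta)$ follows $\mathcal N(w,s^2)$. By (1) and Cauchy's estimate, $\tau(y;\beta+\zeta)=u+O(|\zeta|(1+|u|))$. Hence
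$$\left|\frac{q(y\mid w;\beta+\zeta)}{q(y\mid w;\beta)}\right|\le C\exp\big(C|\zeta|(u^2+w^2)\big).$$
For $|\zeta|\le c$, this ratio has $L^4$ norm at most $C\exp(\gamma w^2)$. Its mean is one for real $\zeta$, hence also for complex $\zeta$. Cauchy's estimate gives its expansion over multi-indices $a$:
$$1+\sum_{a\ne0}L_a(y\mid w)\,\zeta^a,\qquad\|L_a\|_4\le C^{|a|}\exp(\gamma w^2),\qquad\mathbb EL_a=0.\tag{6}$$
We use the inequality $|1+z|^4\le1+4\operatorname{Re}z+C(|z|^2+|z|^4)$. For $|\zeta|\le\rho$, it shows that the fourth absolute moment of the ratio is at most $1+C|\zeta|^2\exp(4\gamma w^2)$.

*The Gaussian factor.* After whitening, the perturbed covariance is $I+B$, where $B$ is complex symmetric and $\|B\|_F\le C\rho$. Put $Q=I-(I+B)^{-1}$. The ratio $G(W)$ of the two Gaussian densities satisfies
$$\mathbb E|G|^8=|\det(I+B)|^{-4}\det(I-8\operatorname{Re}Q)^{-1/2}.$$
In the logarithm, the first-order terms are $-4\operatorname{Re}\operatorname{tr}B$ and $4\operatorname{Re}\operatorname{tr}Q$. Since $\operatorname{tr}Q=\operatorname{tr}B+O(\|B\|_F^2)$, they cancel. Thus $\mathbb E|G|^8\le\exp(C\|B\|_F^2)$.

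*Conclusion.* Let $\zeta_j$ be the perturbation of $\beta_j$. By conditional independence and the Cauchy–Schwarz inequality, the square of the left side of (3) is at most
$$\mathbb E|G|^8\cdot\mathbb E\prod_j\Big(1+C|\zeta_j|^2\exp\big(8\gamma(W^j)^2\big)\Big).$$
Expand the product and use (5). The second factor is at most $\prod_j(1+2C|\zeta_j|^2)\le C$, which proves (3).

In particular $\int|p_{\theta+\zeta}|\le C$. For fixed $(w,y)$, the function $p_\theta$ is holomorphic and has no zero on the convex $\rho$-neighbourhood of $\Theta$. So it has a holomorphic square root, positive at real points. Pointwise holomorphy and boundedness in norm give holomorphy in $L^1$ and $L^2$ respectively. ∎

### A.3 Proof of Property 2.7

Take $\theta$ as reference. Given $W=w$, the coordinates of $Y$ are independent. Let $h(T_\beta(Y))=\sum_Sh_S$ be the Hoeffding decomposition under this product law. Its terms are orthogonal, so $\sum_S\|h_S\|_w^2\le1$, where $\|\cdot\|_w$ is the conditional $L^2$ norm.

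*Derivatives in the margins.* Let $a=(a_1,\dots,a_d)$ be a multi-index for the margin parameters, with $|a|=n_1$ and $S=\{j:a_j\ne0\}$. The corresponding Taylor coefficient of the conditional mean of $h$ is
$$g_a(w)=\mathbb E\Big[h\prod_{j\in S}L_{a_j}\,\Big|\,W=w\Big]=\mathbb E\Big[h_S\prod_{j\in S}L_{a_j}\,\Big|\,W=w\Big].$$
The second equality holds because each $L_{a_j}$ is centred. By (6),
$$|g_a(w)|\le C^{n_1}\|h_S\|_w\exp(\gamma|w^S|^2).$$
Hölder's inequality, with $2/3=1/2+1/6$, and (5) give $\|g_a(W)\|_{3/2}^2\le C^{n_1}\mathbb E\|h_S\|_W^2$. At most $C^{n_1}$ multi-indices of order $n_1$ have a given support. Hence
$$\sum_{|a|=n_1}\|g_a(W)\|_{3/2}^2\le C^{n_1}.\tag{7}$$

*Derivatives in the correlations.* We have $\partial\phi_d/\partial\Gamma_{ij}=\partial^2\phi_d/\partial w^i\partial w^j$. So the derivatives of order $n_2$ in $\Gamma$ of $\int g\,\phi_d$ form a subarray of $\int g\,\nabla_w^{2n_2}\phi_d$. Let $\Pi_k$ be the projection onto the Hermite polynomials of degree $k$. After whitening $W$, the Hilbert–Schmidt norm of this array is at most
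$$(2\kappa)^{n_2}\sqrt{(2n_2)!}\;\|\Pi_{2n_2}g\|_2 .$$
Hypercontractivity [Jan97, Chapter 5] states that $\|Q\|_3\le2^{k/2}\|Q\|_2$ for $Q$ in the range of $\Pi_k$. By duality, $\|\Pi_kg\|_2\le2^{k/2}\|g\|_{3/2}$. The norm of the array is therefore at most $C^{n_2}n_2!\,\|g\|_{3/2}$.

*Conclusion.* The tensor $\nabla^nF_h$ splits into $2^n$ blocks, according to which indices refer to margins. Consider a block of type $(n_1,n_2)$. The multi-index $a$ occurs in it $n_1!/a!$ times, each time with a factor $a!$. By (7), the squared norm of the block is at most
$$\sum_{|a|=n_1}n_1!\,a!\,C^{n_2}(n_2!)^2\|g_a\|_{3/2}^2\le C^n(n!)^2 .$$
Differentiation under the integrals is justified by Property 2.6. ∎

### A.4 Proof of Lemma 2.8

Let $\omega$ map the unit disc conformally onto $\Omega$, with $\omega(0)=0$ and $\omega'(0)>0$. By symmetry it has real coefficients, and $\omega(z_1)=1$ for some $z_1\in(0,1)$.

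Truncate the Taylor series of $F\circ\omega$ at order $r$ and evaluate it at $z_1$. The error is at most $z_1^{r+1}(1-z_1)^{-1}\sup\|F\|$. The truncation equals $\sum_{n\le r}b_nF^{(n)}(0)/n!$, where $b_n$ is the same truncation of $\omega^n$. Since $|\omega|\le2$, we have $|b_n|\le2^n/(1-z_1)$. It remains to take $r$ of order $\log(1/\delta)$. ∎

### A.5 Proof of Property 2.9

By (1) and (2), $|\log(p_{\theta+\zeta}/p_\theta)|\le1$ on the polydisc of radius $(d(1+|w|+|y|))^{-C}$. Hence $|u|\le(d(1+|w|+|y|))^{Cr}$. The value of $u$ is computed from (2) by power series arithmetic.

Given $X=x$, the continuous coordinates of $Y$ are fixed. The others follow a Gaussian law restricted to a box, whose finite endpoints are at most $CR$ in absolute value. This law is strongly log-concave, and its mode has norm at most $C\sqrt dR$. It therefore has Gaussian tails beyond a radius of that order. Truncation at radius $(dRr\log(1/\delta))^C$ changes the mass by a negligible factor and the conditional mean of $u$ by a negligible amount.

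Rescale the truncated box to the unit cube. The log-density is concave, with a polynomially bounded Lipschitz constant. For such a function, one can compute the integral within a factor $1\pm\delta$, and sample within total variation $\delta$, in time polynomial in the dimension, the Lipschitz constant and $1/\delta$ [AK91, LV06]. The law of $W$ given $Y$ is an explicit Gaussian.

We apply this result at precision $\delta(dRr\log(1/\delta))^{-Cr}$ and average $u$ over the draws. Unconditional means need only direct simulation. Medians of repetitions reduce the failure probability. ∎

## B Proofs for the inference

### B.1 Proof of Lemma 3.1

Each indicator has the form $1\{Y^j\le t\}$, where $t$ is bounded and Lipschitz in $\beta_j$. The means of the indicators determine $\beta_j$ through an explicit smooth inverse, so they are bi-Lipschitz on $B_j$.

Given $W$, the indicators of different variables are independent. Their conditional means $\Phi((t-W^j)/s)$ are $C$-Lipschitz. The decomposition of the variance and the Gaussian Poincaré inequality then give (a).

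For (b), let $A$ be symmetric with zero diagonal and $\|A\|_F=1$. Write $U-e^0=M+\epsilon$, with $M=\mathbb E[U-e^0\mid W]$. By (a), $\mathbb EMM^\top\preceq C(1+b^2)I$, so $\mathbb E|AM|^2\le C(1+b^2)$. Now
$$(U-e^0)^\top A(U-e^0)=M^\top AM+2M^\top A\epsilon+\epsilon^\top A\epsilon .$$
Given $W$, the last two terms are centred, with variances at most $|AM|^2$ and $1$. By the Poincaré inequality, $\operatorname{Var}(M^\top AM)\le C\,\mathbb E|AM|^2$. This proves the covariance bound.

Let $t_j$ and $e_j$ be the threshold and the mean of $U^j$ under $\theta$, and let $\phi_2(\cdot,\cdot;\varrho)$ be the standard bivariate Gaussian density. Then
$$\mathbb E_\theta Z_{ij}=\int_0^{\Gamma_{ij}}\phi_2(t_i,t_j;\varrho)\,d\varrho+(e_i-e_i^0)(e_j-e_j^0).$$
Since $|\Gamma_{ij}|\le1-1/\kappa$, this gives (c).

Replacing $\beta$ by $\beta^0$ changes the integral by at most $C|\Gamma_{ij}|(|\beta_i-\beta_i^0|+|\beta_j-\beta_j^0|)$. As $\sum_j\Gamma_{ij}^2\le\kappa$, these changes have Euclidean norm at most $Cb$. The products $(e_i-e_i^0)(e_j-e_j^0)$ have norm at most $Cb^2$. This completes (b). ∎

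### B.2 Proof of Proposition 3.3

Let $\xi^*$ attain $\eta$, and let $p$ be the density of the absolutely continuous part of $P$. The functions
$$\pi_k^*f_{\theta_k^*}\min(1,p/f_{\xi^*}),\qquad k=1,\dots,g,$$
sum to $\min(p,f_{\xi^*})$, whose mass is $1-\eta$. Call class $k$ *visible* if its function has mass at least $\pi_k^*/2$. The other classes have total weight at most $2\eta<1$. Define $\xi^\circ$ by replacing the component of each of them with that of a visible class. Then $\eta^\circ\le3\eta$, and homoscedasticity is preserved.

For a visible class, $P\ge(\alpha/2)P_k'$ for some probability $P_k'\le2P_{\theta_k^*}$. Consider a statistic with covariance at most $\sigma^2I$ under $P_{\theta_k^*}$. Under $P_k'$, its covariance is at most $2\sigma^2I$, and its mean moves by at most $\sqrt2\sigma$.

With high probability, a fraction at least $\alpha/4$ of each sample consists of draws from $P_k'$. The coordinates of $V$ and $Z$ are bounded. So $d^C$ observations put the empirical means and covariances of these draws within one of their expectations.

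By Lemma 3.1(a), the first list decoding yields some $\beta^0$ with $|\beta^0-\beta_k^*|\le C$. By (b), the second then yields some $\hat z$ within $C$ of $(G_{ij}(\Gamma^*_{k,ij}))_{i<j}$. By (c), $\|\Gamma^0-\Gamma_k^*\|_F\le C$. Projection onto $\Theta$ does not increase the distance to $\theta_k^*$. The closest points in steps 1 and 2 are found on grids of mesh $1/d$ in bounded dimension. ∎

### B.3 Proof of Proposition 3.5

*Approximation.* Let $\theta^{(l)}$ be a pilot within $K$ of $\theta_k^\circ$, and put $\Delta=\theta_k^\circ-\theta^{(l)}$. By Property 2.6, Lemma 2.8 applies to $z\mapsto\psi_{\theta^{(l)}+z\Delta}$. Let $v_k$ be the vector with entries $b_{|a|}\Delta^a$. Then
$$\big\|(v_k^\top u_l)\,\psi_{\theta^{(l)}}-\psi_{\theta_k^\circ}\big\|_2\le C\delta,\qquad|v_k|^2\le\sum_{n\le r}b_n^2K^{2n}\le\delta^{-C}.$$
Choose $\lambda$ so that $\lambda|v_k|^2\le\delta$. Square the amplitudes and take their images under the reference map. By (4), this gives $\|v_k^\top A_lv_k-f_{\theta_k^\circ}\|_1\le C\delta$.

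Now form $\sum_k\pi_k^\circ v_kv_k^\top$, with each term in its block, and express it in the coordinates of step 1. Its trace is $1+O(\delta)$. Normalize it and mix it with $I/N$ in proportion $\delta$. We obtain $M^\circ\in\mathcal K$ with
$$\|f_{M^\circ}-f^\circ\|_1\le C\delta .\tag{8}$$

*Computation.* Before step 1, the eigenvalues of $\int A$ lie between $\lambda$ and a moderate number. So Property 2.9 performs step 1 in moderate time. Afterwards $\operatorname{tr}A(x)\ge\sum_lf_{\theta^{(l)}}(x)/N'$ for some moderate $N'$. Hence $A(x)$ can be computed on $E$ with any inverse-moderate error relative to $\operatorname{tr}A(x)$. Moreover,
$$(\delta/N)\operatorname{tr}A\le f_M\le\operatorname{tr}A\qquad(M\in\mathcal K).$$
So $\hat f$ can be evaluated as claimed. It also follows that the ratios $f_M/f_{M'}$ are moderately bounded, and moderately Lipschitz in $M$, $M'$ and $A/\operatorname{tr}A$.

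*Estimation.* At the exact maximizer, the first-order condition says that the empirical mean of $1_Ef_M/f_{\hat M}$ is at most one for every $M\in\mathcal K$. The objective has moderate second derivatives. So solving the concave problem to inverse-moderate precision preserves this condition up to $\delta$.

Hoeffding's inequality on a net of $\mathcal K^2$, which has dimension at most $2N^2$, shows that a moderate sample gives
$$\int_E\frac{f_{M^\circ}}{f_{\hat M}}\,dP\le1+2\delta .\tag{9}$$
Put $v=1_E\min(p,f_{M^\circ})$. By (8), $\int v\ge1-\eta^\circ-C\delta$. Since $v^2\le p\,f_{M^\circ}$ and $\int\hat f\le1+\delta$, (9) implies
$$\int_E\frac{(v-\hat f)^2}{\hat f}=\int_E\frac{v^2}{\hat f}-2\int v+\int\hat f\le2\eta^\circ+C\delta .$$
By the Cauchy–Schwarz inequality, $\|v-\hat f\|_1\le\sqrt{2\eta^\circ}+C\sqrt\delta$. Since $v\le f_{M^\circ}$, we also have $\|f^\circ-v\|_1\le\eta^\circ+C\delta$. The result follows from $1+\sqrt2<5/2$ and $\delta=c\varepsilon^2$. ∎

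### B.4 Proof of Proposition 3.7

Put $\eta_1=\|\hat f-f^\circ\|_1$. Call a node *good* if $\|f_\xi-f^\circ\|_1\le2\eta_1+\varepsilon$. Some root has proportions within $\delta$ of $\pi^\circ$ and a tuple $\vartheta$ with $|\vartheta-\theta^\circ|\le K\sqrt g$. We show that any node with these two properties is either good or has a child closer to $\theta^\circ$.

*A class detected by the test.* Except with probability $\delta$, the test can be wrong only where $|f_\xi-\hat f|\le\delta(f_\xi+\hat f)$. Therefore
$$\int h\,(f_\xi-\hat f)\ge\|f_\xi-\hat f\|_1-C\delta .$$
If the node is not good, it follows that $\int h\,(f_\xi-f^\circ)\ge\varepsilon-C\delta$. Hence, for some class $k$,
$$|F_h(\theta_k^\circ)-F_h(\vartheta_k)|\ge\varepsilon/2 .$$

*A large derivative.* Put $\Delta=\theta_k^\circ-\vartheta_k$. Apply Property 2.6 and Lemma 2.8, at precision $c\varepsilon$, to $z\mapsto F_h(\vartheta_k+z\Delta)$. Since $b_0=1$, there is $1\le n\le C\log(1/\varepsilon)$ with
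$$\big|\nabla^nF_h(\vartheta_k)[\Delta^{\otimes n}]\big|/n!\ge\varepsilon^C .$$
Let $B$ be the corresponding matrix of step 2. The left side is at most $|B^\top\Delta|\,|\Delta|^{n-1}$. By Property 2.7, we can fix $C_1$ so large that, for all these values of $n$, $\|B\|_F\le1/\chi$, and so that
$$|B^\top\Delta|\ge\chi,\qquad K\sqrt g\le1/(4\chi).$$

*A useful direction.* The estimate $\tilde B$ satisfies $|\tilde B^\top\Delta|\ge3\chi/4$ and $\|\tilde B\|_F\le2/\chi$. Its singular values below $\chi^2$ contribute at most $\chi/4$ to $|\tilde B^\top\Delta|$. So the retained singular values $\sigma_i$ and vectors $v_i$ satisfy
$$\sum_i\sigma_i^2\langle v_i,\Delta\rangle^2\ge\chi^2/4,\qquad\sum_i\sigma_i^2\le4/\chi^2 .$$
Thus $|\langle v_i,\Delta\rangle|\ge\chi^2/4$ for some $i$. One of the two associated children lowers $|\vartheta-\theta^\circ|^2$ by at least $\chi^4/16$. The projection preserves this gain, since the model is convex in the tuple and contains $\theta^\circ$.

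The initial squared distance is at most $1/(16\chi^2)$, so the gain can occur at most $\chi^{-6}$ times. The tree therefore contains a good node.

*Selection and cost.* For every node,
$$\|f_\xi-\hat f\|_1=1+\int\hat f-2\,\mathbb E_\xi\min(1,\hat f/f_\xi).$$
A good node is within $3\eta_1+\varepsilon$ of $\hat f$. The selected node is therefore within $3\eta_1+2\varepsilon$ of $\hat f$, and within $4\eta_1+2\varepsilon$ of $f^\circ$.

Each matrix supplies at most $4\chi^{-6}$ singular vectors, so the tree has at most $\exp(\varepsilon^{-C})$ nodes. The entries of $B$ are combinations of the expectations in Property 2.9. Each node thus takes moderate time, even with a failure probability small enough for a union bound over the tree. ∎

## C Proofs for the clustering

### C.1 Proof of Theorem 4.2

Apply Theorem 2.4 to half of the sample, with $\varepsilon=c\iota^2$. After relabeling, its output $\tilde\xi$ satisfies $|\tilde\xi-\xi^*|\le r_0=c\iota$. We work in the affine space $\sum_k\pi_k=1$, and norms are taken under $P_{\tilde\xi}$.

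Put $J(\xi)=f_\xi/f_{\tilde\xi}$. We have $f_{\tilde\xi}\ge\alpha f_{\tilde\theta_k}$ for each $k$. So Property 2.6 shows that $J$ is holomorphic and bounded by $C$ in $L^4$ on a complex ball of fixed radius around $\tilde\xi$. Its first two derivatives are bounded by $C$ on the half ball.

The components of $\xi^*$ are distinct, since otherwise moving weight between two equal components would contradict Definition 4.1. That definition then gives
$$\|J'(\xi^*)v\|_2\ge\|J'(\xi^*)v\|_1\ge2\iota|v| .$$
Let $S=J'(\tilde\xi)$ be the score at $\tilde\xi$, viewed as a linear map into $L^2$. For small $c$, the information matrix $\mathcal I=S^*S$ satisfies $\mathcal I\succeq\iota^2I$. In particular $\|\mathcal I^{-1}S^*\|\le1/\iota$.

Let $\bar S$ be the mean score over the second half of the sample. Starting from $\tilde\xi$, iterate
$$\xi^{+}=\xi+\mathcal I^{-1}(\bar S-\mathbb E_\xi S).$$
Since $\mathbb E_\xi S=S^*J(\xi)$,
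$$\xi^+-\xi^*=\mathcal I^{-1}S^*\big[J(\xi^*)-J(\xi)-S(\xi^*-\xi)\big]+\mathcal I^{-1}(\bar S-\mathbb E_{\xi^*}S).$$
If $|\xi-\xi^*|\le r_0$, the first term has norm at most $C\iota^{-1}r_0|\xi-\xi^*|\le|\xi-\xi^*|/2$.

For the second term, note that $\mathbb E_{\xi^*}(Sv)^2\le\|J(\xi^*)\|_2\|Sv\|_4^2\le C|v|^2$. By Chebyshev's inequality, with probability $0.99$, this term has norm at most $C\iota^{-2}d/\sqrt n\le r_0/4$.

So the iterates stay within $r_0$ of $\xi^*$, and $O(\log n)$ steps give the claimed error. A final projection onto $\mathcal M$ does not increase it.

The score is computed on $\mathcal X_R$, with $R=C\log n$, by Property 2.9 with $r=1$. It is set to zero elsewhere. The matrix $\mathcal I$ and the means $\mathbb E_\xi S$ are computed by simulation. By the $L^4$ bounds, all the resulting errors can be made smaller than any fixed power of $1/n$ in time $n^C$.

Finally, the excess error rate of the plug-in rule is at most $\sum_k\|\hat\pi_kf_{\hat\theta_k}-\pi_k^*f_{\theta_k^*}\|_1$. By the bound on the score, this is at most $C|\hat\xi-\xi^*|$. ∎

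### C.2 Proof of Proposition 4.3

We use the preceding results with constants $2\kappa$ and $\alpha/2$. No constant below depends on $\Lambda$. Let $\xi\in\mathcal M(g,2\kappa,\alpha/2)$. We may assume $\mathrm{TV}(P_\xi,P_{\xi^*})<\alpha/2$, since otherwise there is nothing to prove.

*Matching the classes.* For each $k$, there is $l$ with $\int\min(f_{\theta_k^*},f_{\theta_l})\ge\alpha/(2g)$. Consider a statistic with covariance at most $\sigma^2I$ under both laws. Comparing each law with their normalized common part shows that the two means are within $C\sigma$.

Apply this to $V$ and then to $Z$. Lemma 3.1 gives $|\theta_l-\theta_k^*|\le K_1$ for a constant $K_1$. When $\Lambda>2K_1$, this correspondence is a bijection, and we relabel so that $l=k$. Let $\mathcal B_k$ be the set of admissible parameters within $K_1$ of $\theta_k^*$.

*Separating the classes.* Fix $k\ne l$ and use Lemma 3.1.

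- If $|\beta_k^*-\beta_l^*|\ge\Lambda^{1/3}$, a projection of $V$ has bounded variance. Its means over $\mathcal B_k$ and over $\mathcal B_l$ are separated by $c\Lambda^{1/3}-C$.
- Otherwise, a projection of $Z$, with reference $\beta_k^*$, has variance at most $C\Lambda^{2/3}$. Its means are separated by $c\Lambda-C\Lambda^{2/3}$.

By Chebyshev's inequality, for large $\Lambda$ there is a partition $E_1,\dots,E_g$ of the sample space with $P_\theta(E_k^c)\le C\Lambda^{-2/3}$ for all $\theta\in\mathcal B_k$.

Put $\Delta=\theta_k-\theta_k^*$, $t_k=|\pi_k-\pi_k^*|+|\Delta|$ and $D_k=\pi_kf_{\theta_k}-\pi_k^*f_{\theta_k^*}$. Along the segment from $\theta_k^*$ to $\theta_k$, the score has $L^4$ norm at most $C|\Delta|$. Hölder's inequality gives
$$\int_{E_k^c}|D_k|\le C\Lambda^{-1/2}t_k .\tag{10}$$

*A lower bound within one class.* By Lemma 3.1, the means of $(V,Z)$ under $\theta_k$ and $\theta_k^*$ differ by at least $c|\Delta|$. So some unit projection $u$ of this vector, centred under $\theta_k^*$, satisfies $\int u\,(f_{\theta_k}-f_{\theta_k^*})\ge c|\Delta|$. Its second moment is at most $C$ along the segment.

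By Hölder's inequality with exponents $4,2,4$, the region $|u|>T$ contributes at most $C|\Delta|T^{-1/2}$ to this integral. Taking $T$ a large constant gives $\|f_{\theta_k}-f_{\theta_k^*}\|_1\ge c|\Delta|$. Since $|\pi_k-\pi_k^*|\le\|D_k\|_1$, we obtain $\|D_k\|_1\ge ct_k$.

*Conclusion.* With (10),
$$\Big\|\sum_kD_k\Big\|_1\ge\sum_k\Big(\|D_k\|_1-2\int_{E_k^c}|D_k|\Big)\ge\big(c-C\Lambda^{-1/2}\big)\sum_kt_k .$$
For large $\Lambda$, the right side is at least a constant multiple of $\operatorname{dist}(\xi,\xi^*)$. ∎
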